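# PONTRYAGIN'S PRINCIPLE FOR THE OPTIMAL CONTROL OF ELLIPTIC OBSTACLE PROBLEMS WITH CONSTRAINTS ON THE FREE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear elliptic obstacle problem with bounded distributed controls, whose coincidence set must contain a given compact set and must have no interior point in a given open set. The running cost may jump across the free boundary. Assuming that the optimal load is uniformly negative near the optimal coincidence set, we prove a minimum principle with no regularity hypothesis on the free boundary or on the two sets. The multipliers of the geometric constraints are nonnegative integrable solutions of the homogeneous adjoint equation, and the jump of the cost produces a transversality condition. The principle is nondegenerate when the two sets have disjoint closures. It holds in qualified form under geometric Slater or stability conditions, and it is sufficient for a class of minimum effort problems. An example shows that the adjoint state need not belong to $W^{1,1}$.

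**Key words.** Pontryagin's principle, obstacle problem, free boundary, state constraints, transversality

**AMS subject classifications.** 49K20, 49J40, 35R35

## 1. Introduction

Optimality conditions for the control of elliptic variational inequalities go back to Mignot [14], Mignot and Puel [15] and Barbu [2]. A principle of Pontryagin's type is due to Bonnans and Tiba [6]. State constraints were considered by He [12], Yong [22] and Bonnans and Casas [5]. In [5] a qualified principle is derived from the stability of the optimal cost with respect to the constraint level, which holds at almost every level. More recently, Neitzel and Wachsmuth [16] obtained C-stationarity for the state-constrained obstacle problem, and strong stationarity in the absence of control constraints. They use the fact that the state constraint is active only away from the coincidence set.

In many applications the object to be controlled is the free boundary itself. Costs and targets involving the coincidence set were studied by Saguez [17], Barbu [2] and Barbu and Tiba [3]; see also Mäkinen [13]. We know of no general multiplier rule for exact constraints on its position.

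There are two difficulties. First, if the obstacle is zero, asking the coincidence set to contain $E$ means imposing $y\le0$ on $E$ on a state that always satisfies $y\ge0$. No Slater point exists, and we shall see that the qualified optimality system of [5] can be false for this constraint. Second, the differentiability results for the free boundary require that it be regular and that the load be smooth; see Blank [4] and Serfaty and Serra [19]. An optimal control is only measurable.

Here we prove Pontryagin's principle for problems in which the free boundary is confined from both sides and the cost has different integrands in the two phases. The control set is bounded and need not be convex. The main hypothesis is the usual nondegeneracy condition for obstacle problems, imposed on the optimal load only. An ordinary state constraint is allowed if it is inactive on the coincidence set and on the fixed boundary. The adjoint state has the form
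$$\bar p=p_0+h_E-h_G .$$
The boundary values of $p_0$ make the minimized Hamiltonian continuous across the free boundary, as in problems with free final time. The functions $h_E$ and $h_G$ are the new multipliers. They play the role of Poisson integrals of measures carried by the points where the free boundary touches the constraint sets.

From [5] and [6] we take the use of Ekeland's principle, the uniform approximation of the graph, the spike variation formula and the notion of stability. The passage to a minimax problem follows Clarke [8]. The new step is to measure the violation of each geometric constraint by the constant that must be added to the load to remove it. This is made possible by two estimates, both deduced from the classical inequality $|\nabla y|^2\le Cy$.

The first estimate separates the free boundaries corresponding to different constants; monotone families of this kind are used for smooth data by Figalli, Ros-Oton and Serra [10]. The second prevents the multipliers from concentrating on the free boundary, and is related to the integrability of positive superharmonic functions (Aikawa [1]). The use of integrable subharmonic functions as dual objects is familiar from Sakai's theory of quadrature domains [18].

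Section 2 describes the problem and Section 3 states the weak and strong principles. Section 4 contains the two estimates. The principles are proved in Sections 5 and 6. Section 7 treats sufficiency and gives the example.

## 2. Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with Lipschitz boundary $\Gamma$, and let
$$Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y),\qquad a_{ij}\in C^{0,1}(\overline\Omega),\qquad |\xi|_a^2:=\sum_{i,j}a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2,$$
with $\Lambda>0$. The formal adjoint is $A^\star$. Let $K\subset\mathbb R^l$ be nonempty and bounded, and let $\varphi\in C^2(\overline\Omega)$ be positive on $\Gamma$.

We are given $f,L:\Omega\times\mathbb R\times K\to\mathbb R$, $L_0:\Omega\times K\to\mathbb R$ and $g:\overline\Omega\times\mathbb R\to\mathbb R$. We assume that $f,f_y,L,L_y,L_0$ are measurable in $x$, continuous in the other variables, and bounded when $y$ is bounded. We also assume that $f_y\le0$ and that $g,g_y$ are continuous.

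The set $\mathcal K$ of measurable maps $u:\Omega\to K$ is complete for Ekeland's distance $d(u,v)=m(\{u\ne v\})$, where $m$ is Lebesgue measure. The state $y_u\in\varphi+H^1_0(\Omega)$ solves
$$y\ge0,\qquad Ay\ge f(x,y,u),\qquad y\,\big(Ay-f(x,y,u)\big)=0\quad\text{in }\Omega.\tag{2.1}$$
A $C^2$ obstacle lying strictly below the boundary datum reduces to this case by translation. We put
$$\Omega_u=\{x\in\Omega:y_u(x)>0\},\qquad Z_u=\Omega\setminus\Omega_u .$$

Let $E_\delta\subset\Omega$ be compact sets and $G_\delta\subset\Omega$ open sets, possibly empty, both nonincreasing in the parameter $\delta$. The control problem is
$$(P_\delta)\quad\begin{cases}\min\ J(u)=\displaystyle\int_{\Omega_u}L(x,y_u,u)\,dx+\int_{Z_u}L_0(x,u)\,dx,\\[2mm] u\in\mathcal K,\quad E_\delta\subset Z_u,\quad G_\delta\subset\overline{\Omega_u},\quad g(x,y_u(x))\le\delta\ \ \forall x\in\overline\Omega.\end{cases}$$
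A feasible $\bar u$ is a *local solution* if it is optimal among the feasible controls whose states lie in some $C(\overline\Omega)$ neighborhood of $y_{\bar u}$.

We need two perturbations of (2.1). For $|t|\le1$, let $y_u^t$ be the state obtained when $f$ is replaced by $f+t$. These states lie below the solution of $Aw=1+\sup|f(\cdot,0,\cdot)|$, $w|_\Gamma=\varphi$. Fix $R_0\ge1+\max w$, and fix $M\ge1+|f|+|f_y|$ on $\Omega\times[0,R_0]\times K$. For $0<\epsilon\le1$, let $y_u^{t,\epsilon}\in\varphi+H^1_0(\Omega)$ solve
$$Ay+\beta_\epsilon(y)=f(x,y,u)+t,\qquad \beta_\epsilon(z)=-M\big((1-z/\epsilon)^+\big)^2 .\tag{2.2}$$
We set $y_u^{t,0}=y_u^t$. The following facts are standard.

PROPOSITION 2.1. *Let $u,v\in\mathcal K$, $|t|,|t'|\le1$ and $0\le\epsilon\le1$.*

(i) *The functions $y_u^{t,\epsilon}$ are uniformly bounded in a Hölder space on $\overline\Omega$, belong to $W^{2,q}_{loc}(\Omega)$ for all $q<\infty$, and satisfy $|Ay_u^{t,\epsilon}|\le2M$. Moreover $Ay_u^t=0$ a.e. on $\{y_u^t=0\}$.*

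(ii) *If $w\in H^1(\Omega)\cap L^\infty(\Omega)$, $w\ge0$, $w\ge\varphi$ on $\Gamma$ and $Aw\ge f(x,w,u)+t$, then $y_u^t\le w$. In particular $y_u^t$ is nondecreasing in $t$.*

(iii) $y_u^t\le y_u^{t,\epsilon}\le y_u^t+\epsilon$.

(iv) $\|y_u^{t,\epsilon}-y_v^{t',\epsilon}\|_\infty\le C\big(d(u,v)^{1/n}+|t-t'|\big)$.

*Proof.* For existence and regularity see [5, §§2 and 7] and [21, Chapter 4]. Zero is a subsolution of (2.2), so $y_u^{t,\epsilon}\ge0$ and $-M\le\beta_\epsilon(y_u^{t,\epsilon})\le0$. This gives the uniform bounds. Testing with $(y_u^t-w)^+$ proves (ii), and hence the first inequality of (iii). The second follows by testing with $(y_u^{t,\epsilon}-y_u^t-\epsilon)^+$. Finally, (iv) follows from monotonicity and Stampacchia's $L^n$–$L^\infty$ estimate. □

The next inequality is classical in the theory of the obstacle problem; see [7].

LEMMA 2.2. *For each compact $Q\subset\Omega$ there is $C_Q$ such that every $y=y_u^{t,\epsilon}$ satisfies $|\nabla y|_a^2\le C_Q\,y$ on $Q$.*

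*Proof.* Let $x\in Q$ and $r\le r_0=\operatorname{dist}(Q,\Gamma)/5$. Since $y\ge0$ and $|Ay|\le2M$, Harnack's inequality and the interior gradient estimate [11, Theorems 8.17, 8.18, 8.32] give
$$|\nabla y(x)|\le C\Big(r^{-1}\sup_{B_r(x)}y+r\Big)\le C'\big(r^{-1}y(x)+r\big).$$
Take $r=r_0\sqrt{y(x)/R_0}$, or let $r\to0$ if $y(x)=0$. □

In particular $\sqrt y$ is locally Lipschitz.

LEMMA 2.3. *Let $Q\subset\Omega$ be compact and $U$ an open neighborhood of $Q$. Let $w\in H^1_0(\Omega)\cap W^{2,n}_{loc}(\Omega)$ be nonnegative, with $A^\star w\le b$ in $\Omega\setminus Q$ for a constant $b\ge0$. Then*
$$\|w\|_{L^\infty(\Omega\setminus U)}+\|\nabla w\|_{L^2(\Omega\setminus U)}\le C(Q,U)\big(b+\|w\|_{L^1(\Omega)}\big).$$

*Proof.* The local maximum principle [11, Theorem 9.20] bounds $w$ on the boundary of a smaller neighborhood of $Q$. The weak maximum principle extends the bound to the exterior of that neighborhood. The gradient bound follows by testing with $\chi^2w$, where $\chi$ is a cutoff function. □

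## 3. The weak and strong minimum principles

Fix $\delta$ and a feasible control $\bar u$, and write
$$E=E_\delta,\quad G=G_\delta,\quad\bar y=y_{\bar u},\quad\Omega_+=\Omega_{\bar u},\quad Z=Z_{\bar u},\quad\Sigma=\partial Z .$$
A bar over $f_y$, $L_y$ or $g_y$ means evaluation along $(\bar y,\bar u)$. Our hypothesis is the following.

**(H)** *There are $\kappa>0$ and an open set $N$, with $Z\subset N\Subset\Omega$, such that $f(x,0,\bar u(x))<-\kappa$ a.e. in $N$, and $g(x,\bar y(x))<\delta$ on $\overline N\cup\Gamma$.*

The Hamiltonian is $H_\alpha(x,y,v,p)=\alpha L(x,y,v)+pf(x,y,v)$. For a.e. $x\in N$ the set
$$K(x)=\{v\in K:f(x,0,v)<-\kappa\}$$
is nonempty and open in $K$. Hence the functions
$$\ell_0(x)=\inf_{v\in K(x)}L_0(x,v),\qquad c(x)=\inf_{v\in K(x)}\frac{L(x,0,v)-\ell_0(x)}{-f(x,0,v)}$$
can be computed along a fixed dense sequence of $K$. They are measurable and bounded. The number $c(x)$ is the value of the adjoint variable at which the Hamiltonians of the two phases agree:
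$$\inf_{v\in K(x)}H_1(x,0,v,c(x))=\ell_0(x).\tag{3.1}$$
We extend $c$ by zero outside $N$. If $L_0=L(\cdot,0,\cdot)$, then $c=0$.

DEFINITION 3.1. *For a compact set $S\subset Z$, let $\mathcal M(S)$ be the cone of functions $h\in L^1(\Omega)$ such that*

- *$h\ge0$ in $\Omega$ and $h=0$ a.e. in $Z$;*
- *$\chi h\in H^1_0(\Omega)$ for every $\chi\in C^\infty(\overline\Omega)$ vanishing near $S$;*
- *$A^\star h=\bar f_yh$ in $\Omega_+$, and $A^\star h\le\bar f_yh$ in $\Omega\setminus S$.*

A nonnegative subsolution in $H^1_0(\Omega)$ is zero. Therefore an element of $\mathcal M(S)$ that vanishes near $S$ is zero, and
$$\mathcal M(\emptyset)=\{0\},\qquad\mathcal M(S)\cap\mathcal M(S')=\{0\}\quad\text{if }S\cap S'=\emptyset.\tag{3.2}$$

Since $\Sigma$ may be irregular and $c$ is only measurable, we formulate the boundary condition on $\Sigma$ by comparison.

DEFINITION 3.2. *Let $\alpha\ge0$, and let $p$ and $A^\star p$ be bounded in $N\cap\Omega_+$. We write $p=\alpha c$ on $\Sigma$ if the following holds for every open $V\subset N$, every $\theta\in C^2(\mathbb R^n)$ and either choice of sign. If $\pm(c-\theta)\le0$ a.e. in $V$, then the function $w$ equal to $[\pm(p-\alpha\theta)]^+$ in $V\cap\Omega_+$ and to zero in $V\cap Z$ satisfies*
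$$w\in H^1_{loc}(V),\qquad A^\star w\le\pm1_{\{w>0\}}A^\star(p-\alpha\theta)\quad\text{in }V.$$

Where $c$ is $C^2$, the choice $\theta=c$ shows that $p-\alpha c$, extended by zero, is locally in $H^1$. This is the usual weak Dirichlet condition.

THEOREM 3.3 (Weak principle). *Let $\bar u$ be a local solution of $(P_\delta)$ satisfying* (H). *Then there exist*

- *a number $\bar\alpha\ge0$ and a finite measure $\bar\mu\ge0$ supported in $\{g(\cdot,\bar y)=\delta\}$;*
- *functions $h_E\in\mathcal M(E)$ and $h_G\in\mathcal M(\overline G\cap Z)$, with $A^\star h_G\ge\bar f_yh_G$ in $G$;*
- *a function $p_0$, in $W^{1,\sigma}_{loc}(\Omega_+)$ for all $\sigma<n/(n-1)$, bounded on $N\cap\Omega_+$, and of class $H^1$ near $\Gamma$ with zero trace,*

*such that, with $\bar p=p_0+h_E-h_G$,*
$$\bar\alpha+\bar\mu(\Omega)+\|h_E\|_{L^1}+\|h_G\|_{L^1}>0,\tag{3.3}$$
$$A^\star\bar p=\bar f_y\bar p+\bar\alpha\bar L_y+\bar g_y\bar\mu\quad\text{in }\Omega_+,\tag{3.4}$$
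$$p_0=\bar\alpha c\quad\text{on }\Sigma,\tag{3.5}$$
$$H_{\bar\alpha}(x,\bar y,\bar u,\bar p)=\min_{v\in K}H_{\bar\alpha}(x,\bar y,v,\bar p)\quad\text{a.e. in }\Omega_+,\tag{3.6}$$
$$L_0(x,\bar u)=\min\{L_0(x,v):v\in K,\ f(x,0,v)<0\}\quad\text{a.e. in }Z.\tag{3.7}$$
*Moreover $\bar p\in L^q(\Omega_+)$ for some $q>1$. If $E\cap\overline G=\emptyset$ and $\bar g_y\ne0$ on $\{g(\cdot,\bar y)=\delta\}$, then $(\bar\alpha,\bar p)\ne(0,0)$.*

REMARK 3.4. Take $A=-\Delta$ and $f_y=0$, and suppose that $\Omega_+$ is a smooth domain. The elements of $\mathcal M(S)$ are then Poisson integrals of nonnegative measures on $S\cap\Sigma$. The boundary value of $\bar p$ is thus $\bar\alpha c$, plus a measure on $\Sigma\cap E$, minus a measure on $\Sigma\cap\overline G$.

The theorem also covers the shape tracking cost $J(u)=m(Z_u\triangle D)$ for any measurable $D$. For $f=-v$ and $K=[k_1,k_2]$ with $k_1>\kappa$, one finds $c=1/k_2$ in $N\cap D$ and $c=-1/k_1$ in $N\setminus D$.

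DEFINITION 3.5. *As in* [5], *$(P_\delta)$ is strongly stable on the right if, for some $r_0\ge0$ and all small $s>0$,*
$$\inf(P_\delta)-\inf(P_{\delta+s})\le r_0s.$$
*The ball condition holds at $\delta$ if, for some $R>0$ and all small $s>0$,*
$$E_{\delta+s}\subset\bigcup\big\{\overline B_{R-s}(x):\overline B_R(x)\subset E_\delta\big\}.$$

THEOREM 3.6 (Strong principle). *In Theorem 3.3 one can take $\bar\alpha=1$ in each of the following cases.*

(a) *$G=\emptyset$, $g_y>0$, and some $u_0\in\mathcal K$ satisfies $E\subset\operatorname{int}Z_{u_0}$ and $g(\cdot,y_{u_0})<\delta$ on $\overline\Omega$.*

(b) *$\bar u$ is a global solution, $(P_\delta)$ is strongly stable on the right, and the ball condition holds at $\delta$. If $G\ne\emptyset$, we also require that $\Omega_+$ be connected and that some $u_0\in\mathcal K$ satisfy $y_{u_0}>0$ on $\overline G$ and $f(x,0,u_0)\le0$ a.e. in $Z$.*

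No linearization enters (a). Case (b) applies to the problem of keeping the free boundary in a tube around a prescribed surface.

COROLLARY 3.7. *Let $\Gamma$ be connected, $g=0$, and $f(x,0,v)<-\kappa<0$ for all $(x,v)$. Let $D\Subset\Omega$ be a $C^2$ domain with an interior tangent ball of radius $R_D$ at each boundary point, and put*
$$E_\delta=\{x\in D:\operatorname{dist}(x,\partial D)\ge\delta\},\qquad G_\delta=\{x\in\Omega:\operatorname{dist}(x,D)>\delta\}.$$
*Suppose that $0<\delta_0<R_D$, that $(P_{\delta_0})$ has a feasible control, and that some state is positive on $\overline{G_{\delta_0}}$. Then, for almost every $\delta\in(\delta_0,R_D)$, every global solution of $(P_\delta)$ satisfies Theorem 3.3 with $\bar\alpha=1$.*

## 4. Estimates near the free boundary

Assume (H), and let $C_1$ be the constant of Lemma 2.2 for $\overline N$. Fix $\rho_0\in(0,1]$ with $\{\bar y\le2\rho_0\}\subset N$, and $\zeta\in C_c^\infty(N)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{\bar y\le2\rho_0\}$. For $0<\rho\le\rho_0$ define the closed subset of $\mathcal K$
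$$\mathcal K_\rho=\big\{u:\ u(x)\in K(x)\text{ a.e. in }\{\bar y<2\rho\},\ \ \|y_u-\bar y\|_\infty\le\rho/2\big\}.$$
By Proposition 2.1 there is $t_\rho>0$, with $t_\rho\le\min(1/2,\kappa/8)$, such that
$$\|y_u^{\tau,\epsilon}-\bar y\|_\infty\le\rho\qquad\text{for }u\in\mathcal K_\rho,\ |\tau|\le2t_\rho,\ 0\le\epsilon\le t_\rho.\tag{4.1}$$

The first lemma says that lowering the load moves the whole free boundary, uniformly in the control.

LEMMA 4.1. *For $0<\eta\le t_\rho$ there is $e=e(\rho,\eta)>0$ such that, for all $u\in\mathcal K_\rho$ and $|\tau|\le t_\rho$,*
$$y_u^{\tau}=0\quad\text{on }\{y_u^{\tau+\eta}\le e\}.$$

*Proof.* Let $y=y_u^{\tau+\eta}$ and $0<e<e_1\le\rho$. Define $\Phi\in C^{1,1}$ by $\Phi=0$ on $[0,e]$ and
$$\Phi'(z)=\min\Big\{1,\frac{\log(z/e)}{\log(e_1/e)}\Big\}\quad\text{for }z\ge e.$$
Then $0\le z-\Phi(z)\le e_1$ and $0\le z\Phi''(z)\le1/\log(e_1/e)$.

Where $\Phi'(y)<1$ we have $y<\rho$. There $\bar y<2\rho$, and so $f(x,y,u)+\tau+\eta\le0$. With Lemma 2.2 this gives, a.e. in $\Omega$,
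$$A\Phi(y)=\Phi'(y)Ay-\Phi''(y)|\nabla y|_a^2\ge f(x,y,u)+\tau+\eta-\frac{C_1}{\log(e_1/e)}.$$
The function $w=\Phi(y)+e_1(1-\zeta)$ is nonnegative and satisfies $w\ge\varphi$ on $\Gamma$. Also $f(x,w,u)\le f(x,\Phi(y),u)\le f(x,y,u)+Me_1$. Therefore
$$Aw\ge f(x,w,u)+\tau+\eta-e_1\big(M+\|A\zeta\|_\infty\big)-\frac{C_1}{\log(e_1/e)}.$$
Choose $e_1$, and then $e$, so that each of the two subtracted terms is at most $\eta/2$. Proposition 2.1(ii) gives $y_u^\tau\le w$, and $w=0$ on $\{y\le e\}$. □

The second lemma is the compactness estimate for the multipliers.

LEMMA 4.2. *There are $\gamma\in(0,1/2]$ and $C_2$, independent of $\rho$, with the following property. Let $y=y_u^{\tau,\epsilon}$ be as in* (4.1), *with $\epsilon>0$. Let $\nu\in L^\infty(\Omega)$ be nonnegative and vanish on $\{y<\epsilon\}$, and let $h\in H^1_0(\Omega)$ solve*
$$A^\star h+\big(\beta_\epsilon'(y)-f_y(x,y,u)\big)h=\nu .$$
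*Then $h\ge0$ and, with $B_u=\{x\in N:\bar y\ge2\rho,\ u\ne\bar u\}$,*
$$\int_\Omega\frac{h}{(y+\epsilon)^\gamma}\,dx\le C_2\Big(\int_\Omega h\,dx+\rho^{-\gamma}\int_{B_u}h\,dx\Big).\tag{4.2}$$

*Proof.* The maximum principle gives $h\ge0$. Choose $\gamma\le1/2$ with $\gamma C_1\le\kappa/4$, and put
$$\Psi(z)=\int_\epsilon^z(r+\epsilon)^{-\gamma}dr,\qquad\mathcal A=A+\beta_\epsilon'(y)-f_y(x,y,u).$$
For $0\le z<\epsilon$ we have $\Psi'(z)\le\epsilon^{-\gamma}$ and $\Psi(z)\le-(\epsilon-z)(2\epsilon)^{-\gamma}$. Thus
$$\beta_\epsilon'(z)\Psi(z)-\beta_\epsilon(z)\Psi'(z)\le(1-2^{1-\gamma})M(1-z/\epsilon)^2\epsilon^{-\gamma}\le0 .$$
For $z\ge\epsilon$ the left side is zero. Since $\Psi$ is uniformly bounded on $[0,R_0]$, equation (2.2) and Lemma 2.2 give, in $N$,
$$\mathcal A\Psi(y)\le(y+\epsilon)^{-\gamma}\big(f(x,y,u)+\tau+\gamma C_1\big)+C .$$

On $N\setminus B_u$ we have $u(x)\in K(x)$, so $f(x,y,u)+\tau+\gamma C_1\le-\kappa/2$. On $B_u$ we have $y\ge\rho$. The derivatives of $\zeta$ are supported in $\overline N\cap\{y\ge\rho_0\}$, where $\nabla\Psi(y)$ is uniformly bounded. Consequently
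$$\mathcal A\big(\zeta\Psi(y)\big)\le-\frac\kappa2\,\zeta\,(y+\epsilon)^{-\gamma}+C+C\rho^{-\gamma}1_{B_u}.$$
Multiply by $h$ and integrate. The left side becomes $\int\nu\zeta\Psi(y)\,dx$, which is nonnegative because $\Psi\ge0$ on $[\epsilon,\infty)$. Since $y\ge\rho_0$ wherever $\zeta<1$, (4.2) follows. □

Finally we express the jump of the cost through the reaction of the obstacle. Let
$$\xi_u=Ay_u-f(x,y_u,u)=-f(x,0,u)1_{Z_u},$$
and define
$$I(u)=\int_\Omega\big[L(x,y_u,u)-c\,\xi_u\big]dx,\qquad I_\epsilon(u)=\int_\Omega\big[L(x,y_u^{0,\epsilon},u)+c\,\beta_\epsilon(y_u^{0,\epsilon})\big]dx .$$

LEMMA 4.3. (i) *Given $u\in\mathcal K_\rho$ and $\eta>0$, there are $u',u''\in\mathcal K_\rho$, equal to $u$ on $\Omega_u$, such that*
$$J(u')\le I(u)+\eta,\qquad I(u'')\le J(u)+\eta,\qquad y_{u'}^{-s}=y_{u''}^{-s}=y_u^{-s}\quad(0\le s\le1).$$

(ii) *$I_\epsilon\to I$ uniformly on $\mathcal K$ as $\epsilon\to0$.*

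*Proof.* (i) The integrands of $I(u)$ and $J(u)$ agree on $\Omega_u$. On $Z_u\subset\{\bar y<2\rho\}$ they are $H_1(x,0,u,c)$ and $L_0(x,u)$, and $u(x)\in K(x)$. By (3.1), both have infimum $\ell_0(x)$ over $K(x)$.

On $Z_u$, let $u'(x)$ be the first term of a dense sequence of $K$ that lies in $K(x)$ and satisfies $L_0<\ell_0+\eta/m(\Omega)$. Define $u''$ in the same way with $H_1$. The states are unchanged, because on $Z_u$ we have $y_u^{-s}=0$ and $Ay_u^{-s}=0$ a.e., while the new loads are negative.

(ii) The terms containing $L$ differ by $O(\epsilon)$. Both $\xi_u$ and $\xi_u^\epsilon=-\beta_\epsilon(y_u^{0,\epsilon})$ take values in $[0,M]$. For $\theta\in C_c^\infty(\Omega)$, the state equations and Proposition 2.1(iii) give
$$\Big|\int_\Omega c\,(\xi_u^\epsilon-\xi_u)\,dx\Big|\le M\|c-\theta\|_{L^1}+\epsilon\big(\|A^\star\theta\|_{L^1}+M\|\theta\|_{L^1}\big).$$
Let $\epsilon\to0$, and then $\theta\to c$ in $L^1(\Omega)$. □

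## 5. Proof of the weak minimum principle

We use two known results.

*Ekeland's principle* [9]. Let $F$ be continuous and bounded below on a complete metric space with distance $D$, and suppose $F(z_0)\le\inf F+\lambda^2$. Then some $z$ satisfies $F(z)\le F(z_0)$ and $D(z,z_0)\le\lambda$, and minimizes $F+\lambda D(\cdot,z)$.

*Spike variations* [5, Proposition 4.4]. Consider a Dirichlet problem $Ay=\tilde f(x,y,u)$ and a cost $\int\tilde L(x,y,u)\,dx$. Suppose that $\tilde f,\tilde L$ are $C^1$ in $y$, that they and their $y$-derivatives are bounded for bounded $y$, and that $\tilde f_y\le0$. Let $p\in H_0^1(\Omega)$ solve $A^\star p=\tilde f_yp+\tilde L_y$. Fix $v\in K$ and replace $u$ by $v$ on $B_{1/i}(x)$. For a.e. $x$, the increment of the cost divided by $m(B_{1/i})$ tends to
$$(\tilde L+p\tilde f)(x,y(x),v)-(\tilde L+p\tilde f)(x,y(x),u(x)).$$
The result is stated in [5] for zero boundary data, and we apply it to $y-\varphi$.

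To treat both principles together, suppose that $r\ge0$ and $s_0\in[0,1]$ are such that, for all $\rho\le\rho_0$, $u\in\mathcal K_\rho$ and $s\in[0,s_0]$,
$$\big[\,y_u^{-s}=0\text{ on }E,\quad G\subset\overline{\Omega_u},\quad g(\cdot,y_u)\le\delta+s\,\big]\ \Longrightarrow\ J(u)+rs\ge J(\bar u).\tag{5.1}$$
For a local solution this holds with $r=s_0=0$, provided $\rho_0$ was chosen small enough. By Lemma 4.3(i), (5.1) remains true with $I(u)$ in place of $J(u)$.

PROPOSITION 5.1. *Assume* (H) *and* (5.1), *and fix $\rho\le\rho_0$. Let $\eta>0$ be small enough, and put $\lambda=\sqrt{2\eta}$. Then there exist $\epsilon\in(0,\eta]$, $u\in\mathcal K_\rho$, states $y_i=y_u^{\tau_i,\epsilon}$ with $\tau_0=0$ and $|\tau_1|,|\tau_2|\le2t_\rho$, a number $\alpha\ge0$, and bounded functions $\mu,\nu_1,\nu_2\ge0$ with the following properties.*

(i) *$m(\{u\ne\bar u\}\cap\Omega_+)\le\lambda$, and $y_2>\epsilon$ in $G$.*

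(ii) *Put $E'=\{x\in\Omega:\operatorname{dist}(x,E)<\epsilon,\ \bar y<\epsilon\}$. Then $\mu$, $\nu_1$, $\nu_2$ vanish outside the respective sets*
$$\{g(\cdot,y_0)>\delta-\eta\},\qquad E'\cap\{y_1>2\epsilon\},\qquad G\cap\{y_2<2\epsilon\}.$$

(iii) *Put $\mathcal A_i=A+\beta_\epsilon'(y_i)-f_y(x,y_i,u)$, and let $p,h_1,h_2\in H^1_0(\Omega)$ solve*
$$\mathcal A_0^\star p=\alpha\big(L_y(x,y_0,u)+c\beta_\epsilon'(y_0)\big)+g_y(x,y_0)\mu,\qquad\mathcal A_i^\star h_i=\nu_i .\tag{5.2}$$
*Then*
$$\Big|\alpha+\int_\Omega(\mu+h_1+h_2)\,dx-1\Big|\le\lambda,\tag{5.3}$$
$$\int_\Omega(\mu+h_1)\,dx\le r\alpha+\lambda\qquad\text{if }s_0>0.\tag{5.4}$$

(iv) *For every $v\in K$ one has $\mathcal H(x,u(x))\le\mathcal H(x,v)+\lambda$ a.e. in $\{\bar y>2\rho\}$, where*
$$\mathcal H(x,v)=H_\alpha(x,y_0,v,p)+h_1f(x,y_1,v)-h_2f(x,y_2,v).$$

*Proof.* Let $\eta<t_\rho$. Choose $\epsilon\le\eta/4$ such that $3\epsilon\le e(\rho,\eta)$ and, for all $u\in\mathcal K$,
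$$|I_\epsilon(u)-I(u)|\le\eta/2,\qquad|g(\cdot,y_u^{0,\epsilon})-g(\cdot,y_u)|\le\eta/2 .$$
The space $X=\mathcal K_\rho\times[0,\min(s_0,t_\rho)]\times[-t_\rho,t_\rho]$ is complete for the sum of the three distances. To $(u,s,t)\in X$ we associate three states,
$$y_0=y_u^{0,\epsilon},\qquad y_1=y_u^{-s-t,\epsilon},\qquad y_2=y_u^{t,\epsilon},$$
and four defects,
$$b_J=\big(I_\epsilon(u)+rs-J(\bar u)-t\big)^+,\qquad b_0=\big(g(\cdot,y_0)-\delta-s-t\big)^+,$$
$$b_1=1_{E'}(y_1-2\epsilon)^+,\qquad b_2=1_G(2\epsilon-y_2)^+ .$$
Consider the continuous functional
$$F=t+kP,\qquad P=\frac12\Big(b_J^2+\int_\Omega(b_0^2+b_1^2+b_2^2)\,dx\Big).$$
We fix $k$ so large that
$$kP\le2\ \Longrightarrow\ b_J,b_0,b_1,b_2<\epsilon\ \text{ everywhere}.\tag{5.5}$$
Such a $k$ exists. Indeed, along any sequence with $P\to0$ the states have uniformly convergent subsequences, and a continuous function that is nonpositive a.e. in an open set is nonpositive on its closure.

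*Step 1: a lower bound for $F$.* We claim that $kP\le2$ implies $t>-\eta$. Suppose instead that $t\le-\eta$. By (5.5), on $E$ we have
$$y_u^{-s+\eta}\le y_u^{-s-t}\le y_1<3\epsilon\le e,$$
so Lemma 4.1 gives $y_u^{-s}=0$ on $E$. In $G$ we have $y_u\ge y_u^t\ge y_2-\epsilon>0$. Finally $t+\epsilon+\eta/2<0$, so
$$g(\cdot,y_u)\le\delta+s,\qquad I(u)+rs<J(\bar u).$$
This contradicts (5.1) and proves the claim. If $kP>2$, then $F>1$. Hence $F\ge-\eta$ on $X$.

*Step 2: an approximate minimizer.* Lemma 4.3(i) gives $\tilde u\in\mathcal K_\rho$, equal to $\bar u$ on $\Omega_+$, with state $\bar y$ and $I(\tilde u)\le J(\bar u)+\eta/2$.

At the point $(\tilde u,0,\eta)$ we have $b_J=b_0=0$. Also $y_1\le\bar y+\epsilon<2\epsilon$ in $E'$, so $b_1=0$. Lemma 4.1 with $\tau=0$ shows that $y_{\tilde u}^\eta>e$ in $\Omega_+$. Since $G\subset\overline{\Omega_+}$, we get $y_2\ge e\ge3\epsilon$ in $G$, so $b_2=0$. Thus
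$$F(\tilde u,0,\eta)=\eta\le\inf F+\lambda^2 .$$

*Step 3: optimality conditions.* Let $(u,s,t)$ be given by Ekeland's principle. Since $F(u,s,t)\le\eta$, we have $kP\le2$ and $|t|\le\eta$. Also $d(u,\tilde u)\le\lambda$ and $s\le\lambda$. For small $\eta$ it follows that $\|y_u-\bar y\|_\infty<\rho/2$, and that $s<\min(s_0,t_\rho)$ if $s_0>0$. Put
$$\alpha=kb_J,\qquad\mu=kb_0,\qquad\nu_i=kb_i .$$
Then (i) and (ii) hold, by (5.5) and the definitions.

The derivative of $y_u^{\tau,\epsilon}$ with respect to $\tau$ at $\tau_i$ is $\mathcal A_i^{-1}1$, and $\int\nu_i\,\mathcal A_i^{-1}1\,dx=\int h_i\,dx$. Therefore
$$\partial_tF=1-\alpha-\int_\Omega(\mu+h_1+h_2)\,dx,\qquad\partial_sF=r\alpha-\int_\Omega(\mu+h_1)\,dx .$$
Ekeland's inequality gives $|\partial_tF|\le\lambda$, and $\partial_sF\ge-\lambda$ if $s_0>0$. This proves (iii).

A sufficiently small spike centered in $\{\bar y>2\rho\}$ keeps the control in $\mathcal K_\rho$. The functional $F$ is a $C^1$ function of four integrals, each involving one equation of the form (2.2). Applying the spike formula to each integral and using the chain rule, we obtain (iv). □

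*Proof of Theorem 3.3.* Take $\rho_j\to0$ and apply Proposition 5.1 with $\eta_j\le\rho_j/4$ and $\lambda_j\le2^{-j}$. We add the index $j$ to the resulting objects.

The functions $\nu_{i,j}$ vanish on $\{\bar y>3\rho_j/2\}$. By Lemma 2.3 and (5.3), $h_{i,j}\le C(\rho_j)$ on $\{\bar y\ge2\rho_j\}$, with a constant independent of $\eta_j$. Since $m(B_{u_j})\le\lambda_j$, we can choose $\eta_j$ so small that Lemma 4.2 gives
$$\int_\Omega h_{i,j}\,(y_{i,j}+\epsilon_j)^{-\gamma}dx\le C\qquad(i=1,2),\tag{5.6}$$
with $C$ independent of $j$. The lemma applies because $y_{i,j}>\epsilon_j$ wherever $\nu_{i,j}\neq0$.

By (4.1), the three states converge uniformly to $\bar y$. For a.e. $x\in\Omega_+$ we have $u_j(x)=\bar u(x)$ for all large $j$. For large $j$ the $\mu_j$ are supported in a fixed compact set $Q\subset\Omega\setminus\overline N$. Passing to a subsequence, $\alpha_j\to\bar\alpha$, and $\mu_j\to\bar\mu$ weakly with convergence of the masses. The measure $\bar\mu$ is supported in $\{g(\cdot,\bar y)=\delta\}$.

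*Step 1: the geometric multipliers.* Put $S_1=E$ and $S_2=\overline G\cap Z$. Every neighborhood of $S_i$ contains the support of $\nu_{i,j}$ for large $j$. By Lemma 2.3, $h_{i,j}$ is bounded in $L^\infty\cap H^1$ outside each such neighborhood. On the other hand, (5.6) gives
$$\limsup_{j\to\infty}\int_{\{\bar y\le a\}}h_{i,j}\,dx\le Ca^\gamma\qquad\forall a>0.$$
Hence subsequences of $h_{1,j}$ and $h_{2,j}$ converge in $L^1(\Omega)$ and a.e. Their limits $h_E$ and $h_G$ vanish a.e. in $Z$. No mass is lost, so (5.3) yields
$$\bar\alpha+\bar\mu(\Omega)+\|h_E\|_{L^1}+\|h_G\|_{L^1}=1.\tag{5.7}$$

We pass to the limit, in the sense of distributions, in
$$A^\star h_{i,j}-f_y(x,y_{i,j},u_j)h_{i,j}=\nu_{i,j}-\beta_{\epsilon_j}'(y_{i,j})h_{i,j}.$$
For large $j$, the right side vanishes on any given compact subset of $\Omega_+$ and is nonpositive on any given compact subset of $\Omega\setminus S_i$. For $i=2$ it is nonnegative in $G$, where $y_{2,j}>\epsilon_j$. Thus $h_E\in\mathcal M(S_1)$, $h_G\in\mathcal M(S_2)$, and $A^\star h_G\ge\bar f_yh_G$ in $G$.

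*Step 2: the function $p_0$.* Let $\pi_j\in H^1_0(\Omega)$ solve $A^\star\pi_j=\alpha_j|L_y|+|g_y|\mu_j$, with the derivatives evaluated as in (5.2). The maximum principle for $\mathcal A_0^\star$ gives
$$|p_j|\le\pi_j+\alpha_j\|c\|_\infty .\tag{5.8}$$
By [20], for $\sigma<n/(n-1)$,
$$\|\pi_j\|_{W^{1,\sigma}_0}\le C\big(\alpha_j+\|\mu_j\|_{L^1}\big).$$
By Lemma 2.3, $\pi_j$ is uniformly bounded near $\overline N\cup\Gamma$. So is $p_j$, which is then bounded in $H^1$ near $\Gamma$ by Caccioppoli's inequality.

Both $p_j$ and $A^\star p_j$ are bounded in $L^1_{loc}(\Omega_+)$, so $p_j$ is bounded in $W^{1,\sigma}_{loc}(\Omega_+)$. A subsequence converges weakly in these spaces, and a.e. in $\Omega_+$, to a function $p_0\in L^\sigma(\Omega_+)$ with the stated regularity. Passing to the limit in (5.2) and using Step 1 gives (3.4).

We record two consequences of the comparison argument:
$$\bar\alpha=0,\ \bar\mu=0\ \Longrightarrow\ p_0=0;\qquad\quad\bar\alpha=0,\ g_y\ge0\ \Longrightarrow\ p_0\ge0.\tag{5.9}$$
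The first follows from (5.8). For the second, the term containing $\mu_j$ can be omitted in the lower bound, so that $p_j\ge-C\alpha_j$.

*Step 3: transversality.* We treat $c\le\theta$ in $V$; the other sign is symmetric. Put $z_j=p_j-\alpha_j\theta$, $z=p_0-\bar\alpha\theta$ and $\beta_j'=\beta_{\epsilon_j}'(y_{0,j})$. In $V$,
$$A^\star z_j+\beta_j'z_j\le R_j:=f_y(x,y_{0,j},u_j)p_j+\alpha_jL_y(x,y_{0,j},u_j)-\alpha_jA^\star\theta .$$
The $R_j$ are uniformly bounded and converge to $A^\star z$ a.e. in $V\cap\Omega_+$. For $a\ge0$, Kato's inequality gives
$$A^\star(z_j-a)^++\beta_j'(z_j-a)^+\le R_j1_{\{z_j>a\}}.\tag{5.10}$$
Take $a=0$ and test with $\chi^2z_j^+$, where $\chi\in C_c^\infty(V)$. We find that $z_j^+$ is bounded in $H^1_{loc}(V)$ and that $\int\chi^2\beta_j'(z_j^+)^2dx\le C_\chi$.

Let $w$ be any limit point of $z_j^+$ in $L^2_{loc}(V)$. The reaction $\xi_j=-\beta_{\epsilon_j}(y_{0,j})$ satisfies $0\le\xi_j\le\epsilon_j\beta_j'$. On $Z$ it also satisfies $\xi_j\ge Ay_{0,j}+\kappa$, because $u_j(x)\in K(x)$. Now $Ay_{0,j}\to A\bar y$ weakly$^\star$ in $L^\infty(\Omega)$, and $A\bar y=0$ a.e. in $Z$. Hence
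$$\kappa\int_Z\chi^2w^2dx\le\limsup_{j\to\infty}\int_V\chi^2\xi_j(z_j^+)^2dx=0 .$$
Thus $w=z^+1_{\Omega_+}\in H^1_{loc}(V)$, and the whole sequence $z_j^+$ converges to $w$.

For all but countably many $a>0$, we then have $1_{\{z_j>a\}}\to1_{\{w>a\}}$ in $L^1_{loc}(V)$. Drop the second term of (5.10), let $j\to\infty$, and then let $a\to0$. This gives $A^\star w\le1_{\{w>0\}}A^\star z$, which proves (3.5).

*Step 4: the minimum conditions.* We pass to the limit a.e. in Proposition 5.1(iv), for $v$ in a countable dense subset of $K$. Continuity in $v$ gives (3.6). Replacing $\bar u$ by $v$ on any measurable subset of $Z\cap\{f(\cdot,0,v)<0\}$ does not change the state. Optimality and the same density argument give (3.7).

*Step 5: integrability and nondegeneracy.* Let $h$ be $h_E$ or $h_G$. By (5.6) and Fatou's lemma, $h\bar y^{-\gamma}\in L^1(\Omega_+)$. Let $d_Z$ be the distance to $Z$. Near $Z$ we have $\bar y\le Cd_Z^2$ by Lemma 2.2, and $h\le Cd_Z^{-n}$ by the local maximum principle. Hence
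$$h^{1+2\gamma/n}\le Ch\,\bar y^{-\gamma}\quad\text{near }Z.$$
Away from $Z$ the function $h$ is bounded. Together with Step 2, this gives $\bar p\in L^q(\Omega_+)$ for some $q>1$.

Finally, under the last hypotheses of the theorem, suppose that $\bar\alpha=0$ and $\bar p=0$. Then (3.4) gives $\bar\mu=0$, and (5.9) gives $p_0=0$. So $h_E=h_G$, and both vanish by (3.2). This contradicts (5.7). □

## 6. Proof of the strong minimum principle

To use stability we must convert a change of the load into a displacement of the free boundary.

LEMMA 6.1. *Assume* (H), *and let $R>0$. There are $C_3\ge1$ and $s_1\in(0,1]$, independent of $\rho$, with the following property. If $u\in\mathcal K_\rho$, $0<s\le s_1$, and $y_u^{-s}=0$ on a ball $\overline B_R(x_0)\subset Z$, then $y_u=0$ on $\overline B_{R-C_3s}(x_0)$.*

*Proof.* For a radial function $W(x)=\omega(|x-x_0|)$ and $|x-x_0|\ge R/2$, we have
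$$AW=-a(x)\omega''-b(x)\omega',\qquad\Lambda\le a\le\Lambda',\quad|b|\le b_*,$$
where $\Lambda'$ and $b_*$ depend only on $A$ and $R$. Put
$$k=\frac{b_*+1}{\Lambda},\qquad C_4=\exp(k\operatorname{diam}\Omega),\qquad C_3=\max\Big(1,\frac{2\Lambda'C_4}{\kappa}\Big).$$
Choose $s_1$ with $C_3s_1\le R/2$ and $b_*C_4s_1\le\kappa/2$.

Define $\omega\in C^{1,1}$ as follows. It vanishes on $[0,R-C_3s]$. Its derivative is affine on $[R-C_3s,R]$, and $\omega'(z)=C_4s\exp(-k(z-R))$ for $z\ge R$. Then $W\ge0$ and
$$AW\ge-\kappa\ \text{ in }B_R(x_0),\qquad AW\ge\omega'\ge s\ \text{ in }\Omega\setminus B_R(x_0).$$

Let $w=y_u^{-s}+W$. In the ball, $u(x)\in K(x)$, so $Aw\ge-\kappa\ge f(x,w,u)$. Outside it, $Aw\ge f(x,y_u^{-s},u)\ge f(x,w,u)$. Proposition 2.1(ii) gives $y_u\le w$, and $w$ vanishes on the smaller ball. □

*Proof of Theorem 3.6.* The conditions are positively homogeneous in the multipliers. It is therefore enough to show that the construction of Section 5 gives $\bar\alpha>0$.

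(a) Suppose that $\bar\alpha=0$. Then $h_G=0$, and $p_0\ge0$ by (5.9). So $\bar p$ is a nonnegative supersolution of $A^\star-\bar f_y$ in $\Omega_+$. Let $U$ be a component of $\Omega_+$. By the strong maximum principle, either $\bar p=0$ in $U$ or $\bar p>0$ a.e. in $U$.

In the first case $h_E=0$ in $U$, and $\bar\mu(U)=0$ by (3.4).

In the second case (3.6) gives $A\bar y=f(x,\bar y,\bar u)\le f(x,\bar y,u_0)$ in $U$. On $\partial U\subset Z\cup\Gamma$ we have $\bar y\le y_{u_0}$. Testing with $(\bar y-y_{u_0})^+$ in $U$ shows that $\bar y\le y_{u_0}$ there. Hence $U\subset\Omega_{u_0}$ and $g(\cdot,\bar y)<\delta$ in $U$, so again $\bar\mu(U)=0$.

It follows that $\bar\mu=0$ and that $h_E=0$ a.e. in $Z_{u_0}$, which is a neighborhood of $E$. Thus $h_E=0$, contradicting (5.7).

(b) Let $u$ and a small $s>0$ satisfy the hypotheses in (5.1). By Lemma 6.1 and the ball condition, $u$ is feasible for $(P_{\delta+C_3s})$. Strong stability gives $J(u)\ge J(\bar u)-r_0C_3s$. So (5.1) holds with $r=r_0C_3$ and some $s_0>0$, both independent of $\rho$. We carry out Section 5 with these constants. The limit of (5.4) is
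$$\bar\mu(\Omega)+\|h_E\|_{L^1}\le r\bar\alpha .$$

Suppose that $\bar\alpha=0$. Then $\bar\mu=0$, $h_E=0$ and $p_0=0$, so $\bar p=-h_G$ with $\|h_G\|_{L^1}=1$. In particular $G\ne\emptyset$. Since $\Omega_+$ is connected, $h_G>0$ throughout $\Omega_+$. Then (3.6) gives $A\bar y\ge f(x,\bar y,u_0)$ in $\Omega_+$. The same inequality holds a.e. in $Z$ by hypothesis.

Proposition 2.1(ii) now gives $\bar y\ge y_{u_0}>0$ on $\overline G$. Hence $h_G\in\mathcal M(\emptyset)=\{0\}$, a contradiction. □

*Proof of Corollary 3.7.* Hypothesis (H) holds for every feasible control. The function $\delta\mapsto\inf(P_\delta)$ is finite and nonincreasing for $\delta\ge\delta_0$. As observed in [5, Proposition 3.2], it is therefore differentiable at almost every $\delta$, and $(P_\delta)$ is strongly stable at such points.

The ball condition holds with $R=R_D-\delta$. Indeed, let $x\in E_{\delta+s}$. If $\operatorname{dist}(x,\partial D)\ge R_D$, use the ball centered at $x$. Otherwise use the center of the interior ball of radius $R_D$ tangent at a point of $\partial D$ nearest to $x$.

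Finally, $A\bar y\le0$, so the closure of every component of $\Omega_+$ meets $\Gamma$. Since $\bar y>0$ near the connected Lipschitz boundary $\Gamma$, there is only one component. Theorem 3.6(b) applies. □

## 7. Sufficiency and an example

We now show that the cone $\mathcal M(E)$ is exactly what is needed for the problem of covering $E$ by the coincidence set at least cost:
$$(Q)\qquad\min\int_\Omega L(x,u)\,dx,\qquad u\in\mathcal K,\quad E\subset Z_u .$$
In this section $f$ and $L=L_0$ do not depend on $y$, and $f<-\kappa<0$ everywhere. No convexity is assumed.

THEOREM 7.1. *A feasible control $\bar u$ solves $(Q)$ if there is $h\in\mathcal M(E)$ such that*
$$L(x,\bar u)+hf(x,\bar u)=\min_{v\in K}\big[L(x,v)+hf(x,v)\big]\quad\text{a.e. in }\Omega.\tag{7.1}$$
*If $E\subset\operatorname{int}Z_{u_0}$ for some $u_0\in\mathcal K$, this condition is also necessary.*

*Proof.* For necessity, apply Theorem 3.6(a) with $g=y-C$ and $C$ large. Here $c=0$, $L_y=0$ and $\mu_j=0$ for large $j$, so $p_0=0$ by (5.8). Then (3.6) and (3.7) give (7.1).

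For sufficiency, let $u$ be feasible and put $w=y_u-\bar y$. Let $d_E$ be the distance to $E$. Both states vanish on $E$, so Lemma 2.2 gives $|w|\le Cd_E^2$ and $|\nabla w|\le Cd_E$ near $E$. Take smooth functions $0\le\chi_r\le1$, equal to zero on $\{d_E\le r\}$ and to one on $\{d_E\ge2r\}$, with $r|\nabla\chi_r|+r^2|D^2\chi_r|\le C$. Then
$$|A(\chi_rw)-\chi_rAw|\le C1_{\{r<d_E<2r\}}.\tag{7.2}$$

Since $w\ge0$ on $Z$, we have $(\chi_rw)^-\in H^1_0(\Omega_+)$. Test the inequality for $h$ with $(\chi_rw)^+$, and the equation for $h$ with $(\chi_rw)^-$. This gives $\int hA(\chi_rw)\,dx\le0$. Because $h$ is integrable and vanishes a.e. on $E$, (7.2) lets us pass to the limit and obtain $\int hAw\,dx\le0$.

In $\Omega_+$ we have $Aw\ge f(x,u)-f(x,\bar u)$, and $h=0$ a.e. elsewhere. Thus (7.1) yields
$$J(u)-J(\bar u)\ge-\int_\Omega h\big[f(x,u)-f(x,\bar u)\big]dx\ge-\int_\Omega hAw\,dx\ge0 .\qquad\square$$

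EXAMPLE 7.2. Let $\Omega=B_2(0)$, $A=-\Delta$, $K=[1,3]$ and $f=-v$. Let $\bar u=3$ for $|x|<3/2$ and $\bar u=2$ elsewhere. Let $\bar y$ be the radial $C^1$ function that vanishes on $\overline B_1(0)$ and satisfies $\Delta\bar y=\bar u$ for $|x|>1$. With $\varphi$ equal to its constant value on $\Gamma$, it is the state of $\bar u$.

Fix a unit vector $x_*$ and take $E=\overline B_{1/2}(x_*/2)$. This ball touches the free boundary only at $x_*$. Let $h$ be the Poisson kernel of the annulus $\Omega_+$ with pole $x_*$, extended by zero. Then $h\in\mathcal M(E)$. Define
$$L(x,v)=\tfrac12\big(v-u_d(x)\big)^2,\qquad u_d=\begin{cases}3,&|x|<3/2,\\2-h,&|x|\ge3/2.\end{cases}$$
The function $u_d$ is bounded, and the projection of $u_d+h$ onto $[1,3]$ is $\bar u$. So (7.1) holds and $\bar u$ is optimal.

Now let $\alpha\ge0$, let $p$ be harmonic in $\Omega_+$, and suppose that $(\alpha,p)$ satisfies (3.6). For $|x|>3/2$ the control is interior to $K$, so $p=\alpha(\bar u-u_d)=\alpha h$ there. By analyticity, $p=\alpha h$ throughout $\Omega_+$.

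But $h\notin W^{1,1}(\Omega_+)$. Otherwise its trace on the unit sphere would vanish, whereas its means over the spheres $|x|=r$ have a positive limit as $r\searrow1$. Hence $p\in W^{1,1}(\Omega_+)$ forces $\alpha=0$ and $p=0$ in $\Omega_+$.

Thus this problem admits no qualified optimality system with an adjoint state in $W^{1,\sigma}_0(\Omega)$, such as that of [5, Theorem 7.4], although its free boundary is a sphere and its cost is strictly convex.
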